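# Nested block thresholding and a sharp covariance condition for simultaneous global and local adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Block thresholding can estimate a regression function at the minimax rate globally and at the best adaptive rate at each point. Chicken studied this property for irregular designs and correlated normal errors. He assumed a banded covariance, together with a condition that makes the wavelet coefficients in each block independent. We remove both assumptions.

Suppose that the design has gaps of order $1/n$, and that bounds are known for the coefficient variances and for the largest eigenvalue of each block. A linear-time rule that tests nested blocks of all dyadic sizes then attains the local rate, whatever the correlations. It also attains the global rate over periodic Besov balls with $p\ge2$, provided the block eigenvalues satisfy a packing condition.

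We prove two converses, both for the equispaced dyadic design and pointwise Hölder classes. If the resolution levels are independent, the packing condition at the relevant levels is necessary for any estimator to attain both rates. If the errors are stationary, we give a necessary and sufficient condition on the spectral measure. For some covariances each rate is attainable separately, but no estimator attains both.

## 1 Introduction

Consider the regression model
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$
with fixed sample points. For i.i.d. errors on a regular grid there are two standard benchmarks. Over a Besov ball of smoothness $\alpha$, the mean squared error on the grid should satisfy
$$E\|\hat f-f\|_n^2\le Cn^{-2\alpha/(2\alpha+1)}.\tag{2}$$
At a point $x$ where $f$ has Hölder smoothness $\beta$, the error should satisfy
$$E(\hat f(x)-f(x))^2\le C(\log n/n)^{2\beta/(2\beta+1)}.\tag{3}$$
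The logarithm in (3) is unavoidable when $\beta$ is unknown (Lepski [17], Brown and Low [3]). The term-by-term thresholding of Donoho and Johnstone [10] also loses a logarithm in (2). Hall, Kerkyacharian and Picard [12] removed that loss by thresholding in blocks, and Cai [4] obtained (2) and (3) together with blocks of length $\log n$. Cai, Low and Zhao [5] studied the trade-off between the two risks in white noise.

For dependent errors, Johnstone and Silverman [14] introduced level-dependent thresholds. Wang [20] and Johnstone [13] obtained minimax and adaptive results under long memory. Block rules were analysed by Li and Xiao [18] for long memory, and by Chesneau, Fadili and Starck [8] under a bound on the covariance of each block. Caron, Dedecker and Michel [6, 7] treat global risk by model selection. Juditsky and Nemirovski [15] treat adaptation for general Gaussian linear observations, but for one loss and up to logarithmic factors, which are exactly what is at issue here.

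Kovac and Silverman [16] handled irregular designs by interpolating the data to a dyadic grid. Chicken [9, Theorem 1] combined this with block-dependent thresholds. He obtained (2) for $p\ge2$ and $\alpha>0.81$, the local bound $(\log n)n^{-2\beta/(2\beta+1)}$, and linear computing time.

To describe his hypotheses, let $V$ be the covariance of the transformed data and $M^b$ the coordinate projection on block $b$. Besides finite bandwidth, he assumes that $V$ has bounded diagonal and full rank, and that $VM^bVM^bV=VM^bV$. Multiplying on both sides by $V^{-1}$ gives $M^bVM^b=M^b$. Thus the noise inside every block must be white.

This paper asks which correlations allow (2) and (3) to hold together. The answer involves blocks of every dyadic size above $\log n$. If $\lambda_B$ is the largest eigenvalue of the covariance of block $B$, the condition is
$$\sum_B\lambda_B\log\frac{e|B|}{\log n}=O(2^j)\quad\text{for every family of disjoint blocks at level }j.\tag{4}$$
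The results are as follows.

* Theorem 1 assumes gaps of order $1/n$ and known bounds on the variances and on the $\lambda_B$. It gives a linear-time estimator that satisfies (3) for all correlations. Under (4) it also satisfies (2) for $p\ge2$ and $\alpha>1/p$, up to the regularity of the wavelet. The theorem bounds the global risk when (4) fails, and it covers long memory at the corresponding rates.
* Theorem 2 and its corollary show that (4), at the relevant levels, is necessary when the levels are independent. This holds for each such covariance and for all estimators, including those that know it.
* Theorem 3 characterizes the stationary normal error sequences for which both rates are attainable.

The two converses concern the equispaced dyadic design and pointwise Hölder classes, and they require the constant in (3) to be locally uniform in $\beta$. Besov balls with $p<2$ are not treated.

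Section 2 describes the wavelets, the function spaces and the estimator. Section 3 gives examples. The theorems are stated in Section 4 and proved in Section 5.

## 2 Wavelets, function spaces, and the estimator

### 2.1 Wavelets

Fix an integer $r\ge2$. Let $\phi,\psi$ be a compactly supported orthonormal Daubechies pair of class $C^r$, with at least $r$ vanishing moments and $\int\phi=1$. As in [9], the wavelets are periodized. The constant function and the $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, then form an orthonormal basis. All functions have period one, and distances between indices within a level are cyclic.

Let $n^*=2^J$ satisfy $n\le n^*<2n$. Put $\tilde x_i=(i+\frac12)/n^*$ for $0\le i<n^*$, and $\|g\|_n^2=(n^*)^{-1}\sum_i g(\tilde x_i)^2$.

The discrete wavelet transform is the orthogonal matrix $W$ with one constant row and with entries $W_{jk,i}=\langle\psi_{jk},\phi_{Ji}\rangle$ for $j<J$. Thus
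$$\sqrt{n^*}\,W_{jk,i}=\psi^\circ_{jk}(\tilde x_i),\qquad \psi^\circ_{jk}(t)=\int\psi_{jk}\Big(t+\frac{v-1/2}{n^*}\Big)\phi(v)\,dv.\tag{5}$$
The function $\psi^\circ_{jk}$ is supported within $c_02^{-j}$ of $k2^{-j}$, for a constant $c_0$. Its derivative of order $m\le r$ is bounded by $C2^{j(m+1/2)}$. Before periodization, the detail rows of $W$ annihilate polynomial sequences of degree less than $r$.

### 2.2 Function spaces and wavelets

Let $B^\alpha_{pq}(M)$ be the ball of radius $M$ in the usual periodic Besov space. Its norm is translation invariant. For $0<\alpha<r$ it is equivalent to
$$\Big|\int_0^1f\Big|+\Big\|\big(2^{j(\alpha+1/2-1/p)}\|\theta_j\|_p\big)_{j\ge0}\Big\|_{\ell^q},\qquad\theta_{jk}=\langle f,\psi_{jk}\rangle;\tag{6}$$
see Meyer [19]. For $\alpha>1/p$ we use the continuous version of $f$.

The pointwise Hölder class $\Lambda^\beta(M,x)$ consists of the functions $f$ such that
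$$|f(x+u)-P(u)|\le M|u|^\beta\quad\text{for all real }u,$$
for some polynomial $P$ of degree less than $\beta$ with coefficients bounded by $M$. For $\beta\le1$ this is essentially the class used by Cai [4].

After $M$ is enlarged, $\Lambda^\beta(M,x)$ contains the bounded functions that are Hölder on a fixed neighborhood of $x$. Our upper bounds therefore apply to those smaller classes too. The lower bounds are proved only for the pointwise classes.

A parameter $\gamma\in(0,1]$ will describe the memory of the errors. Define
$$\rho(\alpha)=\frac{2\alpha\gamma}{2\alpha+\gamma},\qquad v_j=(2^j/n)^\gamma,$$
and let $L$ be the power of two with $(\log n)^{1/\gamma}\le L<2(\log n)^{1/\gamma}$. The target rates are $n^{-\rho(\alpha)}$ globally and $(L/n)^{\rho(\beta)}$ locally. The setting of [9] has $\gamma=1$, and then these rates are (2) and (3).

### 2.3 The estimator

Let $0\le x_1<\dots<x_n<1$ and $x_{n+1}=x_1+1$. Let $R$ be the matrix of linear interpolation from the sample points to the grid. Put
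$$\tilde f=(f(x_i))_i,\qquad\tilde\theta=(n^*)^{-1/2}WRy.$$
We make two assumptions, with $K$ and $\gamma$ known.

**(A1)** $x_{i+1}-x_i\le K/n$ for all $i$.

**(A2)** $\operatorname{var}\tilde\theta_{jk}\le\sigma_j^2:=K2^{-j}v_j$ for all $j,k$, and the scaling coefficient has variance at most $\sigma_0^2$.

For $\gamma=1$, (A2) says only that $WR\Sigma R'W'$ has bounded diagonal. The matrix $\Sigma$ may be singular.

Let $V_j$ be the covariance matrix of $(\tilde\theta_{jk}/\sigma_j)_k$. A *block* at level $j$ is a dyadic interval $B\subset\{0,\dots,2^j-1\}$ with $|B|\ge L$. Any two blocks are nested or disjoint, and the whole level is a block if $2^j\ge L$. Write $V_B$ for the principal submatrix of $V_j$ on $B$.

The estimator is given numbers $\lambda_B$ with
$$\lambda_{\max}(V_B)\le\lambda_B\le|B|.$$
By (A2), the choice $\lambda_B=|B|$ is always allowed. Set
$$\ell_B=\log(e|B|/L),\qquad t_B=2\sqrt{|B|}+4\sqrt{\lambda_B\ell_B}.$$
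We say that $B$ *passes* if $\|\tilde\theta_B\|_2>\sigma_jt_B$.

The scaling coefficient and the levels with $2^j<L$ are left unchanged. At the other levels,
$$\hat\theta_{jk}=\tilde\theta_{jk}\,I\Big(|\tilde\theta_{jk}|>6\sigma_j\sqrt{\log n}\ \text{ or every block containing }k\text{ passes}\Big).\tag{7}$$
The estimate on the grid is $\hat f=\sqrt{n^*}\,W'\hat\theta$. It does not depend on $\alpha,\beta,p,q$ or $M$.

Thresholds that combine a trace with a largest eigenvalue are familiar from model selection [6]. A test of a whole level is combined with the universal threshold in [11]. The feature needed here is that *all* the nested blocks must pass. The test of a large block is reliable under strong correlation, while the test of a small block protects a smooth point from roughness nearby.

The effect of correlation at level $j$ is measured by
$$h_j=2^{-j}\max_{\mathcal B}\sum_{B\in\mathcal B}\lambda_B\ell_B,\tag{8}$$
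where $\mathcal B$ ranges over families of disjoint blocks at that level. We put $h_j=0$ if $2^j<L$. Always $h_j\le\log(en)$, and condition (4) says that $h_j$ is bounded.

## 3 Examples

Before stating the theorems, we evaluate (8) for several kinds of noise. Any bound for $\lambda_B$ below is understood to be truncated at $|B|$.

### 3.1 Covariances with no penalty

*Bounded spectrum.* If $\gamma=1$ and $R\Sigma R'$ has bounded operator norm, we may take $\lambda_B$ constant. Then $h_j=O(1/L)$.

This case includes the hypotheses of [9, Theorem 1]. Finite bandwidth of $RR'$ gives (A1), as shown in [9, Section 5.1], and $R\Sigma R'=W'VW$ is then banded. By (5), the columns of $W$ have bounded $\ell^1$ norm. Since $V$ has bounded diagonal, so does $W'VW$. A banded covariance matrix with bounded diagonal has bounded norm.

*Logarithmic decay.* Suppose that the entries of $V_j$ at distance $d$ from the diagonal are $O(1/\log(e+d))$. Bounding the eigenvalue by row sums allows $\lambda_B=C|B|/\log(e|B|)$, so $h_j$ is bounded. The same order of decay marks the boundary in Berman's theorem on normal maxima [1].

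*Long memory on an irregular design.* Suppose that (A1) holds and $|\Sigma_{il}|\le C(1+|i-l|)^{-\gamma}$ with $\gamma<1$. The interpolated errors obey the same bound in cyclic distance. Summing it against (5) gives (A2), and shows that the entries of $V_j$ are $O((1+d)^{-\gamma})$. The preceding case applies, with no need for stationarity.

In these three cases the $\lambda_B$ are given by a formula, so no covariance matrix has to be computed.

### 3.2 An example with a conflict

Take $\gamma=K=1$, $n=n^*$, and let the sample points be the grid points. Let $D$ be a power of two with $D/L\to\infty$ and $D\le n^{1/(2r+1)}$. Divide level $j$ into consecutive groups of $\min(D,2^j)$ coefficients. Give every coefficient variance $1/n$, with correlation $1/2$ inside a group and independence otherwise. Then
$$\lambda_{\max}(V_B)=\tfrac12\big(1+\min(|B|,D)\big),\qquad h_j\asymp\log\frac{e\min(D,2^j)}L\quad(2^j\ge L).$$

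The rule of [9], with blocks of length $L$ and any fixed threshold constant, is inconsistent here. At $f=0$ each block exceeds twice its threshold with probability bounded away from zero.

Each target can nevertheless be reached separately. Theorem 1 gives (3). To get (2), use rule (7) with the whole level as the only block. The proof of the global bound in Theorem 1 then applies with $2^{-j}D\log(en)$ in place of $h_j$. The extra risk is $O(D(\log n)^2/n)$, which is negligible for $\alpha<r$.

The targets cannot be reached together. Let $1/2<\alpha<r$. By Theorems 1 and 2, among estimators that satisfy (3) locally uniformly in $\beta$, the best global risk over $B^\alpha_{2q}(M)$ has exact order
$$\Big(\frac{\log(D/L)}n\Big)^{2\alpha/(2\alpha+1)}.$$
For $D\asymp(\log n)^2$ the penalty is a power of $\log\log n$. When $D$ is a power of $n$, it is the full penalty of term-by-term thresholding.

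## 4 Theorems on convergence rates

Constants in Theorems 1 and 2 may depend on the wavelet and on the fixed parameters, including $K$, $\gamma$ and $M$. They do not depend on $n$, the design, $\Sigma$ or the point $x$. They are uniform for $\alpha$ and $\beta$ in compact subsets of the stated ranges.

**Theorem 1.** *Assume (A1) and (A2), and let $\hat f$ be given by (7). Let $2\le p\le\infty$, $1\le q\le\infty$, $1/p<\alpha<r$ and $0<\beta<r$. Then*
$$\sup_{f\in B^\alpha_{pq}(M)}E\|\hat f-f\|_n^2\le C\Big(n^{-\rho(\alpha)}+\sum_{j<J}\min\{2^{-2j\alpha},v_jh_j\}\Big),\tag{9}$$
*and at every grid point $x$,*
$$\sup_{f\in\Lambda^\beta(M,x)}E(\hat f(x)-f(x))^2\le C(L/n)^{\rho(\beta)}.\tag{10}$$
*If the $h_j$ are uniformly bounded, the right side of (9) is $O(n^{-\rho(\alpha)})$. Given the $\lambda_B$, the estimator is computed in $O(n)$ operations.*

By Section 3.1, this gives all three conclusions of [9, Theorem 1] without the bandwidth, rank or block conditions on the noise. It also lowers the smoothness limit from $0.81$ to $1/p$, and improves the local bound by the factor $(\log n)^{1/(2\beta+1)}$.

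For the converses, call the design *regular* if $n=n^*$ and the sample points are the grid points. Fix $M>0$, $A\ge1$ and $\delta>0$. An estimator $T$ is *locally adaptive near $\alpha$* if
$$\sup_{f\in\Lambda^\beta(M,x)}E(T(x)-f(x))^2\le A(L/n)^{\rho(\beta)}\tag{11}$$
for all grid points $x$ and all $\beta\in[\alpha,\alpha+\delta]$. The estimator may depend on $\Sigma$, $\alpha$ and $M$.

**Theorem 2.** *Let the design be regular and assume (A2). Suppose that the scaling coefficient and the levels of $\tilde\theta$ are mutually independent, and take $\lambda_B=\lambda_{\max}(V_B)$. For $1/2<\alpha<r$ put*
$$\Gamma=\max_{j<J}\min\{2^{-2j\alpha},v_jh_j\}.$$
*There are positive constants $c,C_0,n_0$ with the following property. If $n\ge n_0$ and $\Gamma\ge C_0n^{-\rho(\alpha)}$, then every estimator $T$ that is locally adaptive near $\alpha$ satisfies*
$$\sup_{f\in B^\alpha_{2q}(M)}E\|T-f\|_n^2\ge c\,\Gamma,\qquad1\le q\le\infty.$$

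The within-level covariances in Theorem 2 are arbitrary, subject to (A2). So for $p=2$, whenever the largest term of the sum in (9) dominates the classical rate, it is unavoidable for a locally adaptive procedure that is told only these covariances.

Since $h_j\le\log(en)$, all but $O(\log\log n)$ terms of that sum add up to $O(n^{-\rho(\alpha)})$. Hence, when Theorem 2 applies, the two bounds differ by at most a factor $O(\log\log n)$. They agree up to a constant if $1+h_j$ is nondecreasing up to a constant factor, because the sum then splits into two geometric series. For the question of whether there is any penalty, there is no gap.

**Corollary.** *Consider a sequence of models as in Theorem 2. The following are equivalent.*

(a) *Some sequence of estimators has global risk $O(n^{-\rho(\alpha)})$ on $B^\alpha_{2q}(M)$ and satisfies (10), uniformly for $\alpha,\beta$ in compact subsets of $(1/2,r)$.*

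(b) *The $h_j$ are bounded, uniformly for $j/J$ in compact subsets of $\big(\frac\gamma{2r+\gamma},\frac\gamma{1+\gamma}\big)$.*

*Under (b), $\hat f$ has property (a).*

For stationary errors no independence between levels is needed.

**Theorem 3.** *Let the design be regular. Let the errors come from a fixed stationary normal sequence with spectral measure $\nu$ on $[-\pi,\pi]$. The following are equivalent.*

(i) *There is a constant $C$ such that, for $0<\tau\le1/2$ and every interval $I\subset[-\tau,\tau]$ with $|I|\ge\tau^2$,*
$$\nu(I)\,\log\Big(e+\frac{\tau}{|I|\,(\log(1/\tau))^{1/\gamma}}\Big)\le C\tau^\gamma.\tag{12}$$

(ii) *(A2) holds for some $K$. With $\lambda_B=\lambda_{\max}(V_B)$, the estimator $\hat f$ has global risk $O(n^{-\rho(\alpha)})$ and satisfies (10), for all parameters allowed in Theorem 1.*

(iii) *For some $M,A$ and $0<\alpha<\alpha+\delta\le1$, and all large dyadic $n$, there is an estimator that is locally adaptive near $\alpha$ and has global risk at most $An^{-\rho(\alpha)}$ on $B^\alpha_{\infty\infty}(M)$.*

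Condition (12) does not require a spectral density, and it allows atoms that accumulate at the origin.

## 5 Proofs

Throughout, $n$ is taken large. For bounded $n$ the upper bounds are immediate, because each coefficient is either kept or set to zero.

### 5.1 Theorem 1

Put $\mu=E\tilde\theta=(n^*)^{-1/2}WR\tilde f$. Since $W$ is orthogonal,
$$E\|\hat f-f\|_n^2\le2\|R\tilde f-f\|_n^2+2E\|\hat\theta-\mu\|_2^2=2(A_1+A_2+A_3).$$
Here $A_1$ is the interpolation error, $A_2$ comes from the coefficients left unchanged, and $A_3$ comes from the rest. By (A2), $A_2\le C(L/n)^\gamma=O(n^{-\rho(\alpha)})$.

To bound $A_1$, let $o_i(f)$ be the oscillation of $f$ on the interval of radius $c_1/n$ about $\tilde x_i$. Choose $c_1$ so that this interval contains the support of $\phi_{Ji}$ and the two sample points used at $\tilde x_i$. Then
$$|(R\tilde f)_i-f(\tilde x_i)|+|\sqrt{n^*}\langle f,\phi_{Ji}\rangle-f(\tilde x_i)|\le Co_i(f).$$

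Let $f_j=\sum_k\theta_{jk}\psi_{jk}$. We have
$$o_i(f_j)\le C\min(1,2^{j-J})\,2^{j/2}\max_k|\theta_{jk}|,$$
where the maximum is over the wavelets that meet the interval. Each $k$ occurs for at most $C\max(1,2^{J-j})$ values of $i$. By (6),
$$\Big(\frac1{n^*}\sum_io_i(f_j)^p\Big)^{1/p}\le\begin{cases}C2^{j-J}2^{-j\alpha},&j<J,\\ C2^{-J/p}2^{-j(\alpha-1/p)},&j\ge J,\end{cases}$$
with the usual reading for $p=\infty$. The sum over $j$ is at most $CJn^{-\min(\alpha,1)}$.

Now $p\ge2$ and $\rho(\alpha)<2\min(\alpha,1)$. Also, $W$ maps $(\langle f,\phi_{Ji}\rangle)_i$ to the true coefficients below level $J$. Therefore
$$A_1+\sum_{j<J}\|\mu_j-\theta_j\|_2^2\le Cn^{-\rho(\alpha)}.\tag{13}$$

For $A_3$ we need an oracle inequality. Fix a level with $2^j\ge L$. Write $Y=\tilde\theta_j/\sigma_j=m+z$, where $z\sim N(0,V_j)$, and put $\hat m=\hat\theta_j/\sigma_j$.

**Theorem 4.** *If $\|m_B\|_2^2\le|B|$, then*
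$$\Pr(B\text{ passes})\le(L/|B|)^8.\tag{14}$$
*Moreover, for every $m$,*
$$E\|\hat m-m\|_2^2\le C\Big[\min\{\|m\|_2^2,\,2^j(1+h_j)\}+2^j(L/2^j)^4+2^jn^{-2}\Big].\tag{15}$$

*Proof.* A $\sqrt\lambda$-Lipschitz function of a standard normal vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2\lambda)}$ [2, Theorem 5.6]. The variable $\|z_B\|_2$ is such a function with $\lambda=\lambda_B$, and its mean is at most $\sqrt{|B|}$. If $B$ passes and $\|m_B\|_2^2\le|B|$, then
$$\|z_B\|_2>\sqrt{|B|}+4\sqrt{\lambda_B\ell_B}.$$
This has probability at most $e^{-8\ell_B}$, which proves (14).

Every deleted coefficient lies in a block that fails. The maximal failing blocks are disjoint, so
$$\|Y-\hat m\|_2^2\le\sum_{B\text{ maximal failing}}t_B^2\le2^j(8+32h_j).$$
Together with $E\|z\|_2^2\le2^j$, this gives $E\|\hat m-m\|_2^2\le C2^j(1+h_j)$.

For the other half of the minimum, use
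$$\|\hat m-m\|_2^2\le\|m\|_2^2+\sum_kz_k^2\,I(k\text{ is kept}).$$
If $\|m\|_2^2\ge2^j$, the expectation is at most $2\|m\|_2^2$. Otherwise (14) applies to the whole level. An index with $|m_k|\ge1$ contributes at most $m_k^2$ to the expected sum. An index with $|m_k|<1$ is kept only if the whole level passes or $|z_k|>3\sqrt{\log n}$. That event has probability at most $(L/2^j)^8+2n^{-4}$. The Cauchy–Schwarz inequality and $Ez_k^4\le3$ complete the proof. ∎

Multiply (15) by $\sigma_j^2$, sum over $j$, and use (13). The remainder terms add up to $O((L/n)^\gamma)$. By (6) and $p\ge2$, we have $\|\theta_j\|_2^2\le C2^{-2j\alpha}$. Hence
$$A_3\le Cn^{-\rho(\alpha)}+C\sum_j\min\{2^{-2j\alpha},v_j(1+h_j)\}.$$
Since $\sum_j\min\{2^{-2j\alpha},v_j\}\le Cn^{-\rho(\alpha)}$, this proves (9) and the statement about bounded $h_j$.

We turn to the local rate. Let $f\in\Lambda^\beta(M,x)$, with polynomial $P$. Extend the grid and $R\tilde f$ periodically. For $\tilde x_i$ in any fixed bounded range, (A1) gives
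$$|(R\tilde f)_i-P(\tilde x_i-x)|\le C(|\tilde x_i-x|+1/n)^\beta+C/n.$$
In particular, the interpolation error at $x$ is $O(n^{-\min(\beta,1)})$, which is negligible. The unperiodized detail rows annihilate $P$, so
$$|\mu_{jk}|\le C2^{-j/2}\Big[\big((1+d)2^{-j}\big)^\beta+1/n\Big],\tag{16}$$
where $d$ is the cyclic distance from $k$ to $2^jx$.

By (5), only the indices with $d\le c_0$ affect $\hat f(x)$. Let $e_j$ be the maximum of $2^{j/2}\{E(\hat\theta_{jk}-\mu_{jk})^2\}^{1/2}$ over these indices. The scaling coefficient contributes $O(n^{-\gamma/2})$ to the root risk. By Minkowski's inequality, it is enough to prove
$$\sum_je_j\le C(L/n)^{\rho(\beta)/2}.\tag{17}$$

Rule (7) changes a coefficient by at most $6\sigma_j\sqrt{\log n}$, so $e_j\le C\sqrt{v_j\log n}$. This proves (17) for the levels with $2^j\le(n/L)^{\gamma/(2\beta+\gamma)}$.

At the remaining levels, (16) and the Cauchy–Schwarz inequality give
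$$e_j\le C\big(2^{-j\beta}+1/n+\sqrt{v_j}\,\pi_j^{1/4}\big),$$
where $\pi_j$ is the largest probability that one of the relevant coefficients is kept. The first two terms have the required sum.

For the third term, define $D_j$ by $(D_j2^{-j})^{2\beta}=v_j$. Then $D_j\le2^j$, the $D_j$ grow geometrically, and
$$v_j=(D_j/n)^{\rho(\beta)}.$$
Let $C_1\ge1$ be a large constant. The levels with $D_j\le C_1L$ contribute $O((L/n)^{\rho(\beta)/2})$, since $\pi_j\le1$.

If $D_j>C_1L$, take the block $B$ that contains the coefficient and whose size is the largest power of two not exceeding $D_j/C_1$. By (16), every $k\in B$ satisfies
$$|\mu_{jk}|\le C2^{-j/2}(C_1^{-\beta}\sqrt{v_j}+1/n)\le\sigma_j$$
once $C_1$ and $n$ are large. So (14) gives $\pi_j\le C(L/D_j)^8+2n^{-4}$. These levels contribute at most
$$C\sum_{D_j>C_1L}(D_j/n)^{\rho(\beta)/2}(L/D_j)^2+CJ/n\le C(L/n)^{\rho(\beta)/2}.$$
This proves (17), and hence (10).

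Finally, interpolation and the two wavelet transforms take $O(n)$ operations. The blocks of a level form a binary tree. One upward pass computes their sums of squares, and one downward pass finds the indices all of whose blocks pass. ∎

### 5.2 Theorem 2

For a function $g$, write $|g|_\Sigma\le s$ if
$$\Big(\sum_ib_ig(x_i)\Big)^2\le s^2\,b'\Sigma b\quad\text{for all }b\in\mathbb R^n.$$
If $|f-g|_\Sigma\le s$, the likelihood ratio of $f$ to $g$ has second moment at most $e^{s^2}$ under $g$. Consequently
$$|f(x)|\le E_f|T(x)-f(x)|+E_f|T(x)|\le\{E_f(T(x)-f(x))^2\}^{1/2}+e^{s^2/2}\{E_gT(x)^2\}^{1/2}.\tag{18}$$
This is a form of the constrained risk inequality of Brown and Low [3]. The next lemma uses it to show that a locally adaptive estimator must miss any signal that the noise can imitate near $x$.

**Lemma.** *Let $T$ satisfy (11). There are constants $\eta\in(0,1/4]$, $\kappa_0\in(0,1]$ and $\ell_0$ such that the following holds for large $n$. Suppose that*
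$$\frac{n^{-\rho(\alpha)}}{\log(en)}\le a^2\le16An^{-\rho(\alpha)},\qquad\ell_0\le\ell\le\log(en),\qquad w=\frac{Le^{\eta\ell}}{na^{2/\gamma}}.$$
*Then $w=a^{1/\beta}$ for some $\beta\in[\alpha,\alpha+\delta]$. Suppose also that $x$ is a grid point, that $|f-g|_\Sigma^2\le\kappa_0\ell$, and that*
$$|g(x+u)|\le Ma(|u|/w)^\beta\quad\text{for all }u.\tag{19}$$
*Then $\{E_f(T(x)-f(x))^2\}^{1/2}\ge|f(x)|-a/10$.*

*Proof.* Choose $\eta$ with $\rho(\alpha)/(1-\eta)<\rho(\alpha+\delta)$, and put $\kappa_0=\eta\rho(\alpha)/2$. Since $L\to\infty$ and $\log L=O(\log\log n)$, the ratio
$$\frac{\log(1/a^2)}{\log n-\log L-\eta\ell}$$
lies in $[\rho(\alpha),\rho(\alpha+\delta)]$ for large $n$. Define $\beta$ by setting this ratio equal to $\rho(\beta)$. Then $a^2=(Le^{\eta\ell}/n)^{\rho(\beta)}$. Because $2/\rho(\beta)=1/\beta+2/\gamma$, this says that $w=a^{1/\beta}$.

Now (19) gives $g\in\Lambda^\beta(M,x)$ and $g(x)=0$. By (11),
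$$E_gT(x)^2\le Aa^2e^{-\eta\rho(\beta)\ell}\le Aa^2e^{-2\kappa_0\ell}.$$
The last term of (18) is therefore at most $\sqrt A\,ae^{-\kappa_0\ell/2}$. This is at most $a/10$ if $\ell_0$ is large. ∎

To prove Theorem 2, we construct one function $f$ that the noise can imitate on each block of a large family. The constant $C_0\ge32$ is chosen last.

Let $j$ attain $\Gamma$, and put $a^2=v_j$, so that $na^{2/\gamma}=2^j$. From $2^{-2j\alpha}\ge n^{-\rho(\alpha)}$ we get $a^2\le n^{-\rho(\alpha)}\le\Gamma/C_0$. From $a^2h_j\ge\Gamma$ we then get $h_j\ge C_0$ and $a^2\ge n^{-\rho(\alpha)}/\log(en)$. So $a$ is in the range of the lemma.

Take a family attaining the maximum in (8), and discard the blocks with $\lambda_B\ell_B<h_j|B|/2$. Put $n_B=|B|/\ell_B$. Since $\lambda_B\le|B|$, the remaining blocks satisfy
$$\tfrac12\,2^jh_j\le\sum_B\lambda_B\ell_B\le2^jh_j,\qquad\lambda_B\ge\tfrac12C_0n_B,\qquad\ell_B\ge\tfrac12C_0.\tag{20}$$
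Let $B'$ be $B$ with $\lceil n_B\rceil$ indices removed from each end. Let $B''$ be $B'$ with the same number removed again.

Let $b_B$ be a unit eigenvector of $V_B$ for the eigenvalue $\lambda_B$. With $z$ as in Section 5.1, the variable $\xi_B=b_B'z_B/\sqrt{\lambda_B}$ is standard normal. Put $d_B(k)=\operatorname{cov}(z_k,\xi_B)$ for all $k$ at level $j$. Then $|d_B(k)|\le1$, and $d_B=\sqrt{\lambda_B}\,b_B$ on $B$. By (20),
$$\sum_{k\in B''}d_B(k)^2\ge\lambda_B-8n_B\ge\lambda_B/2.$$

For a constant $\kappa\le\kappa_0$, define
$$s_B^2=\kappa\ell_B\frac{\Gamma}{v_jh_j}\le\kappa\ell_B,\qquad\vartheta_k=\sigma_j\sum_Bs_Bd_B(k)\,I(k\in B'),\qquad f=\sum_k\vartheta_k\psi^\circ_{jk}.$$
By (20),
$$\|\vartheta\|_2^2\le\kappa K\Gamma\le\kappa K2^{-2j\alpha},\qquad\sum_B\sum_{k\in B''}\vartheta_k^2\ge\kappa K\Gamma/4.\tag{21}$$
By (5), $f$ is an integral of translates of $\sum_k\vartheta_k\psi_{jk}$ against $\phi$. Hence (6) bounds its $B^\alpha_{2q}$ norm by $C\sqrt\kappa$. Fix $\kappa$ so small that $f\in B^\alpha_{2q}(M)$.

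For each block put
$$g_B=f-\sigma_js_B\sum_kd_B(k)\psi^\circ_{jk}.$$
The levels are independent, so $\xi_B$ is uncorrelated with all coefficients outside level $j$. By (5), the vector of sampled values of $f-g_B$ is therefore $s_B\operatorname{cov}(\varepsilon,\xi_B)$. The Cauchy–Schwarz inequality gives $|f-g_B|_\Sigma^2\le s_B^2\le\kappa_0\ell_B$.

Let $X_B$ be the set of grid points within $c_02^{-j}$ of $k2^{-j}$ for some $k\in B''$. We check (19) for $g_B$, with $x\in X_B$ and $\ell=\ell_B$.

An index that contributes to $g_B(x+u)$ lies within $2^j|u|+2c_0$ of $B''$. The coefficients of $g_B$ vanish on $B'$, so a nonzero contribution requires $n_B\le2^j|u|+2c_0$. If the index lies in $B_1'$ for another block $B_1$ of the family, then also $n_{B_1}\le2^j|u|+2c_0$. For large $C_0$, every block of the family has
$$n_B=Le^{\ell_B-1}/\ell_B\ge Le^{\ell_B/2}+2c_0.$$

Put $Q=2^j|u|/L$. It follows that $g_B(x+u)=0$ unless $Q\ge e^{\ell_B/2}$. When $Q\ge e^{\ell_B/2}$, every $s_B^2$ or $s_{B_1}^2$ that occurs is at most $2\log Q$. Since $\sigma_j2^{j/2}=\sqrt K\,a$, we get
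$$|g_B(x+u)|\le Ca\sqrt{\log Q}\le MaQ^{\alpha/2}\le Ma(|u|/w)^\beta.$$
The second inequality holds for large $C_0$, because $Q\ge e^{C_0/4}$. The third holds because $|u|/w=Qe^{-\eta\ell_B}\ge Q^{1/2}$.

The lemma now applies, with the same $f$, at every point of $X=\bigcup_BX_B$. By the triangle inequality,
$$\{E_f\|T-f\|_n^2\}^{1/2}\ge\|fI_X\|_n-a/10.$$
For $k\in\bigcup_BB''$, row $(j,k)$ of $W$ is supported in $X$. Bessel's inequality and (21) thus give $\|fI_X\|_n^2\ge\kappa K\Gamma/4$. Since $a^2\le\Gamma/C_0$, the risk is at least $\kappa K\Gamma/16$ for large $C_0$. ∎

*Proof of the corollary.* Assume (b), and put $j_\alpha=J\gamma/(2\alpha+\gamma)$. In (9), the levels above $j_\alpha$ contribute $O(n^{-\rho(\alpha)})$. For a small fixed $c>0$, so do the levels in $[j_\alpha-cJ,j_\alpha]$, where $h_j$ is bounded. The lower levels contribute $O(n^{-\rho(\alpha)-c\gamma}\log n)$. With (10), this proves (a) for $\hat f$.

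If (b) fails, then $h_j\to\infty$ along a subsequence for which $j/J$ stays in a compact subset of the stated interval. Define $\alpha_n$ by $2^{-2j\alpha_n}=v_jh_j$. Since $h_j\le\log(en)$, the $\alpha_n$ eventually stay in a compact subset of $(1/2,r)$. At $\alpha=\alpha_n$,
$$\Gamma\ge h_j^{2\alpha_n/(2\alpha_n+\gamma)}\,n^{-\rho(\alpha_n)}.$$
The first factor tends to infinity, so Theorem 2 rules out (a). ∎

### 5.3 Theorem 3

Clearly (ii) implies (iii).

*(i) implies (ii).* Taking $I=[-\tau,\tau]$ in (12) gives $\nu([-\tau,\tau])\le C\tau^\gamma$. Since $\nu$ is finite, this extends to all $\tau\le\pi$.

Fix $j$ and put $\tau=2^j/n$. The noise in $\tilde\theta_{jk}$ is a weighted sum of the errors, with weights $n^{-1}\psi^\circ_{jk}(\tilde x_i)$. Extend these weights by zero to the integers, and let $F_k$ be their Fourier transform. By Section 2.1, their $\ell^1$ norm is $O(2^{-j/2})$ and their total variation is $O(2^{-j/2}\tau)$. Summation by parts gives
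$$|F_k(\omega)|^2\le C2^{-j}\min\{1,(\tau/|\omega|)^2\}.\tag{22}$$
Integrating against $\nu$ over dyadic ranges of $|\omega|$ gives (A2). The scaling coefficient is handled in the same way, with $j=0$.

Now fix $c>0$ and suppose that $\tau\le n^{-c}$. We claim that
$$\lambda_{\max}(V_B)\le C|B|/\ell_B.\tag{23}$$
A bounded number of rows at level $j$ have supports that reach an endpoint of $[0,1]$. They contribute $O(1)$ to the square root of the eigenvalue and may be omitted. The other rows are translates of each other by multiples of $1/\tau$. For these rows a second summation by parts improves the exponent $2$ in (22) to $4$.

Hence, for a unit vector $b$ supported on these rows,
$$b'V_Bb\le C\tau^{-\gamma}\int\min\{1,(\tau/|\omega|)^4\}\,|G(\omega/\tau)|^2\,d\nu(\omega),\qquad G(t)=\sum_{k=0}^{|B|-1}b_ke^{\mathrm ikt}.$$
Since $|G|^2\le|B|$, the region $|\omega|>\sqrt\tau$ contributes at most $C\tau|B|\le C|B|/\ell_B$.

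Cover the remaining region by periods of length $2\pi\tau$, numbered $m=1,2,\dots$ outward from zero on each side. Split each period into $|B|$ equal intervals. For an interval $I$ in period $m$, apply (12) at $\tau'=2\pi m\tau\le C\sqrt\tau$, after enlarging $I$ to length $\tau'^2$ if it is shorter. This gives
$$\nu(I)\le\frac{C(m\tau)^\gamma}{\log\big(e+\min(|B|,1/\tau')/L\big)}\le\frac{C(m\tau)^\gamma}{\ell_B}.$$

For any interval $U$,
$$\sup_U|G|^2\le|U|^{-1}\int_U|G|^2+2\int_U|GG'|.$$
By Parseval's identity, the suprema of $|G|^2$ over the $|B|$ intervals of one period therefore add up to at most $C|B|$. So period $m$ contributes at most $Cm^{\gamma-4}|B|/\ell_B$. Summing over $m$ proves (23).

By (23), $h_j$ is bounded for $2^j\le n^{1-c}$. Take $c=2\alpha/(2\alpha+\gamma)$. The higher levels contribute $O(n^{-\rho(\alpha)})$ to (9), so Theorem 1 gives (ii).

*(iii) implies (i).* It is enough to treat small $\tau$. For an interval $I$ with $\nu(I)>0$, a point $x$ and a phase $\zeta$, define
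$$H(t)=\frac1{\nu(I)}\int_I\cos\big(\omega n(t-x)+\zeta\big)\,d\nu(\omega),\qquad0\le t<1,$$
and extend $H$ periodically. The spectral representation of $\Sigma$ and the Cauchy–Schwarz inequality give
$$|H|\le1,\qquad|H|_\Sigma^2\le1/\nu(I).\tag{24}$$
Below, $c\le1$ is a small constant depending on $\alpha$ and $M$.

First take $I=[-\tau,\tau]$, $\zeta=0$ and a grid point $x\in[1/3,2/3]$. Put $a^2=4A(L/n)^{\rho(\alpha)}$, and let $n$ be the largest power of two with $n\tau\le ca^{-1/\alpha}$. Then $n\to\infty$ as $\tau\to0$, and $\tau^\gamma\asymp a^2/\log n$.

For $|u|<1/3$ we have
$$|aH(x+u)-a|\le2a(n\tau|u|)^\alpha\le M|u|^\alpha.$$
For larger $|u|$ the final bound holds because $a\to0$. Thus $aH\in\Lambda^\alpha(M,x)$.

Apply (18) with $f=aH$ and $g=0$. Use (11) at $\alpha$ for $f$ and at $\alpha+\delta$ for $g$. The result is
$$e^{a^2/\nu(I)}\ge(n/L)^{\rho(\alpha+\delta)-\rho(\alpha)}.$$
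Therefore
$$\nu([-\tau,\tau])\le Ca^2/\log n\le C\tau^\gamma.\tag{25}$$

Next let $I\subset[-\tau,\tau]$ be any interval with $|I|\ge\tau^2$. This time put $a^2=16An^{-\rho(\alpha)}$, and again let $n$ be the largest power of two with $n\tau\le ca^{-1/\alpha}$. Then
$$\tau\le a^{2/\gamma}\le C\tau,\qquad L\asymp(\log(1/\tau))^{1/\gamma}.$$
Put $\ell=\log(\tau/(|I|L))$, so that $\ell\le\log(en)$. If $\ell$ is below a fixed constant, (12) follows from (25). We may therefore take $\ell$ large, and it is enough to prove
$$\nu(I)\le a^2/(\kappa_0\ell).\tag{26}$$

Suppose that (26) fails. Fix $\omega_0\in I$. Let $\chi$ be a smooth function supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Put
$$f(t)=a\chi(t)\cos(\omega_0nt+\zeta_0).$$
Its Hölder norm is at most $Ca(1+n\tau)^\alpha$, so $f\in B^\alpha_{\infty\infty}(M)$. Let $X$ be the set of grid points in $[1/3,2/3]$. One of the choices $\zeta_0=0$ and $\zeta_0=\pi/2$ gives $\|fI_X\|_n^2\ge a^2/8$, and we use that one.

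For $x\in X$, take $H$ with phase $\zeta=\omega_0nx+\zeta_0$, and put $g=f-aH$. By (24) and the failure of (26), $|f-g|_\Sigma^2\le\kappa_0\ell$. Let $w$ and $\beta\le1$ be as in the lemma. Then $n|I|w\le e^{-\ell/2}$. For $|u|\le1/12$,
$$|g(x+u)|\le a\min\{2,\,n|I||u|\}\le2ae^{-\alpha\ell/2}(|u|/w)^\beta.$$
This gives (19) for large $\ell$. For $|u|>1/12$, (19) follows from $|g|\le2a$ and $w\to0$.

The lemma therefore applies at every $x\in X$, and
$$\{E_f\|T-f\|_n^2\}^{1/2}\ge a(8^{-1/2}-1/10)>a/4.$$
The risk exceeds $An^{-\rho(\alpha)}$, which contradicts (iii). This proves (26), and with it (12). ∎
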